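# The Value of Migration for Cloud Container Clusters

Claude

*Autonomous unpublished manuscript*

***Abstract*—Containers restart almost instantly, yet the placement model of Zhou, Li and Wu keeps each container cluster (CC) in the same zones for its whole lifetime. We ask what this costs a provider who knows all requests in advance, compared with one who may move clusters for free. Suppose that there are $M$ resources, lifetimes are intervals, and demands and capacities are constant over time. For fractional placement, the worst-case loss over all time horizons is a factor of $\log_2M\pm O(1)$. More precisely, enlarging each resource $m$ by a factor $\gamma_m$ always compensates for migration if $\sum_m2^{-\gamma_m}\le1/e$, and only if $\sum_m2^{-\gamma_m}\le3e/2$. For integral placement, we assume that each placement scheme fits on its own and that an $\alpha$-approximate one-shot placement oracle is available. A deterministic polynomial-time algorithm then removes all migration using $O(\alpha\log M)$ times the capacity. For $n$ fixed-interval jobs on $m$ machines with restricted assignment, it needs $O(\log m)$ copies of each machine. This order is optimal, and the previous bound was $\min\{m,\lfloor\log_2n\rfloor+1\}$.**

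***Index Terms*—Cloud container clusters, migration, temporary tasks, maximal functions.**

## I. Introduction

Cloud users deploy service chains and distributed learning jobs as clusters of communicating containers. The provider assigns the containers to zones, and reserves computing resources in the zones and bandwidth between them. Zhou, Li and Wu [1] model this task as a packing program with one variable for each request and each placement scheme. They approach it with resource prices and a one-shot algorithm that finds a cheap scheme for a single CC.

One of their reasons for studying containers is that containers start very quickly. Their placement variables, however, have no time index: an admitted cluster never moves. A zone that suits a cluster today may be the only one that suits another request tomorrow. Advance knowledge does not resolve this conflict, because during a long lifetime every zone may have its turn at being scarce.

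We therefore ask: *how much capacity, or how much value, does the missing time index cost?* Recursive bisection of the horizon bounds the extra capacity by a factor of $\lfloor\log_2T\rfloor+1$ for $T$ time slots. We show that the loss is also at most logarithmic in the size of the infrastructure, however long the system runs. Unless stated otherwise, lifetimes are intervals, and demands and capacities do not vary with time. Our contributions are as follows.

**First**, we solve the fractional problem up to an additive constant. The capacity factors that compensate for migration behave like the codeword lengths of a binary prefix code: they are characterized by Kraft's inequality, up to a constant (Theorems 1 and 5). If resource $m$ accounts for a share $\rho_m$ of the hardware cost, the worst-case cost of forbidding migration is a factor of $H(\rho)\pm O(1)$, where $H$ is entropy in bits. The worst-case loss in value is $\log_2M\pm O(1)$. For sufficiently small demands, this carries over to integral placement within a factor of $1+\epsilon$ (Theorem 2).

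**Second**, we design an offline algorithm for demands as large as the capacities. Given an $\alpha$-approximate one-shot oracle, it serves any request set that can be served with migration. It moves no cluster and uses at most $50\alpha\ln(2M)$ times the capacity (Theorem 3). This yields an $O(\log m)$-approximation for offline temporary tasks on $m$ unrelated machines. To our knowledge, it is the first with a ratio logarithmic in $m$ alone.

**Third**, we identify what drives the loss. With $S$ zones and two resource types, the worst-case fractional loss in value is $\log_2S\pm O(1)$ without traffic and $2\log_2S\pm O(1)$ with traffic (Theorems 1, 5 and 6). Online, when values per unit of demand range over $[1,U]$, the loss multiplies the usual factor $\log U$ (Theorems 4 and 7). If lifetimes may pause once, the fractional capacity factor for general schemes rises to exactly $(M+1)/2$ (Theorem 8).

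Sec. II discusses earlier work and Sec. III sets up the model. Sec. IV treats offline placement and Sec. V online placement. Sec. VI evaluates the bounds on worst-case instances, and Sec. VII concludes.

## II. Related Work

Load balancing of temporary tasks is the special case in which each scheme uses one machine. Azar *et al.* [2] give an $O(\log(mT))$-competitive algorithm for known durations. Armon *et al.* [3] prove online lower bounds. For the offline problem, they give an approximation scheme for fixed $m$ and show hardness below ratio 2 in general. Randomized rounding [4] gives ratio $O(\log(mn)/\log\log(mn))$ for $n$ tasks. Awerbuch *et al.* [5] and Krishnaswamy *et al.* [6] obtain good ratios by reassigning tasks. Our offline guarantees use no reassignment and depend on neither $n$ nor $T$.

The closest work concerns the power of migration in deadline scheduling. Megow and Zondervan [7] settle the case of identical machines. They also show that restricted assignment can require $\Omega(\log m)$ copies of a machine. For jobs that fill their windows, Karakostas and Kolliopoulos [8] show that $\min\{m,\lfloor\log_2n\rfloor+1\}$ copies suffice, and note that the lower bound of [7] applies. As a function of $m$, this leaves a gap between $\log m$ and $m$. We close that gap, allow arbitrary demand vectors, and find the leading constant for fractional placement.

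Several of our tools are borrowed. Exponential prices come from Aspnes *et al.* [9], and the admission rule in Sec. V is that of Awerbuch, Azar and Plotkin [10]. The rounding in Sec. IV-B follows Calinescu *et al.* [11]. The two partitions in Sec. IV-C are an adaptive form of shifted dyadic grids, akin to the colored covers of Lang and Schlichenmaier [12]. The upper bound in Theorem 8 is a vector form of an allocation rule of Christodoulou *et al.* [13]. The new ingredients are the use of one-sided maximal functions on dual prices, a credit rule that orders the placements, and an instance that attains the entropy.

## III. System Model

We follow [1] and write $[X]=\{1,\dots,X\}$. There are $S$ zones with $K$ types of computing resource, and a set $\mathbb E$ of directed links. Each type in each zone counts as a resource, as does each link, so there are $M=KS+|\mathbb E|$ resources. Resource $m$ has capacity $C_m$ in every slot $t\in[T]$.

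Request $i\in[I]$ has a value $b_i$ and is *active* during its *lifetime* $J_i=[t_i^-,t_i^+]$. It specifies containers, their demands, and the traffic between them. A *scheme* assigns every container to a zone, so that the cluster takes at most $B_{ks}$ units of type $k$ in zone $s$. Traffic between different zones loads the link joining them.

Let $\zeta_i$ be the finite, nonempty set of schemes of request $i$. In each active slot, scheme $l$ uses a fraction $f^{il}_m$ of resource $m$. Our upper bounds hold for *general schemes*, meaning arbitrary vectors $f^{il}\in\mathbb R_+^M$.

The compact-exponential program of [1] describes *static* placement:

$$
\begin{aligned}
\text{maximize }&\sum_i b_ix_i\\
\text{subject to }&\sum_{l\in\zeta_i}x_{il}=x_i&&\forall i,\\
&\sum_{i:\,t\in J_i}\sum_{l\in\zeta_i}f^{il}_mx_{il}\le1&&\forall m,t.
\end{aligned}\tag{1}
$$

All variables are binary. Free migration adds a time index and replaces the constraints by

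$$
\sum_{l\in\zeta_i}x_{ilt}=x_i\quad\forall i,\ t\in J_i,\qquad
\sum_{i:\,t\in J_i}\sum_{l\in\zeta_i}f^{il}_mx_{ilt}\le1\quad\forall m,t.\tag{2}
$$

Let $OPT$ and $OPT^{\rm mig}$ be the two optima. Let $LP$ and $LP^{\rm mig}$ be the *fractional* optima, with variables in $[0,1]$.

A request set is *servable* if (2) has a fractional solution with all $x_i=1$. A vector $\gamma\in\mathbb R_+^M$ is *sufficient* if every servable set, with general schemes and any horizon, has a fractional static placement of all its requests with load at most $\gamma_m$ on each resource $m$.

For prices $q\in\mathbb R_+^M$, the one-shot optimum of request $i$ is

$$\phi_i(q)=\min_{l\in\zeta_i}\langle q,f^{il}\rangle .$$

This function is monotone and positively homogeneous. Weighting the capacity constraints of (2) by $q$ shows that every fractional migrating solution satisfies

$$\sum_{i:\,t\in J_i}x_i\phi_i(q)\le\|q\|_1\qquad\forall t,\ \forall q\in\mathbb R_+^M.\tag{3}$$

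As in [1], $A_{sub}$ denotes an oracle that returns a scheme of cost at most $\alpha\phi_i(q)$, where $\alpha\ge1$. Throughout, $\pi$ is any positive vector with $\sum_m\pi_m\le1$. The default choice is $\pi_m=1/M$.

## IV. Approximation Algorithm Design for Static Placement

We bound the fractional loss in Sec. IV-A. We then construct integral placements for small demands in Sec. IV-B and for large demands in Sec. IV-C.

### A. The Fractional Problem

Let $p_t\in\mathbb R_+^M$ be the prices in slot $t$, and put $p(J)=\sum_{t\in J}p_t$. A static request pays at least $\phi_i(p(J_i))$. Inequality (3) does not apply directly, since requests sharing a slot see prices summed over different intervals. We will dominate all these sums by one vector, after rescaling time.

We use Riesz's inequality [14]. If $g\ge0$ is integrable on $\mathbb R$ and $Rg(\tau)=\sup_{r>0}\frac1r\int_\tau^{\tau+r}g$, then for every $\lambda>0$,

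$$|\{\tau:Rg(\tau)>\lambda\}|\le\frac1\lambda\int g.$$

The same holds for $Lg(\tau)=\sup_{r>0}\frac1r\int_{\tau-r}^{\tau}g$.

*Lemma 1:* For every fractional solution of (2) and all nonnegative prices,

$$\sum_ix_i\phi_i(p(J_i))\le\sum_{m,t}p_{m,t}\log_2\frac e{\pi_m}.$$

*Proof:* By homogeneity, assume $\sum_{m,t}p_{m,t}=1$. Partition $[0,1)$ into consecutive, possibly empty intervals $A_1,\dots,A_T$ with $|A_t|=\|p_t\|_1$. Let $g_m$ equal $p_{m,t}/\|p_t\|_1$ on each nonempty $A_t$, and zero outside $[0,1)$. Then $0\le g_m\le1$, and the numbers $\mu_m=\int g_m=\sum_tp_{m,t}$ sum to one.

Define the vector $h(\tau)$ by $h_m=Lg_m+Rg_m$. Both terms are at most one, so Riesz's inequality gives

$$\int_0^1h_m\le2\int_0^1\min\{1,\mu_m/\lambda\}\,d\lambda=2\mu_m\ln\frac e{\mu_m},\tag{4}$$

where the right side is zero if $\mu_m=0$.

Fix a request $i$ and write $\bigcup_{t\in J_i}A_t=[\tau_0,\tau_1)$. For $\tau_0<\tau<\tau_1$, splitting the integral at $\tau$ gives, in every coordinate,

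$$p(J_i)=\int_{\tau_0}^{\tau_1}g\le\max\{\tau-\tau_0,\tau_1-\tau\}\,h(\tau).$$

Monotonicity and homogeneity of $\phi_i$ now yield

$$\int_{\tau_0}^{\tau_1}\phi_i(h(\tau))\,d\tau\ \ge\ \phi_i(p(J_i))\int_{\tau_0}^{\tau_1}\frac{d\tau}{\max\{\tau-\tau_0,\tau_1-\tau\}}=2\ln2\cdot\phi_i(p(J_i)).$$

If $\tau_0=\tau_1$, then $p(J_i)=0$ and both ends of this chain vanish.

Multiply by $x_i$ and sum over $i$. A point $\tau\in A_t$ is counted by exactly the requests active in slot $t$. Hence (3) and (4) give

$$\sum_ix_i\phi_i(p(J_i))\le\frac1{2\ln2}\int_0^1\|h(\tau)\|_1\,d\tau\le\sum_m\mu_m\log_2\frac e{\mu_m}.$$

By Gibbs' inequality, the last sum is at most $\sum_m\mu_m\log_2(e/\pi_m)$. □

*Theorem 1:* Every fractional solution of (2) can be replaced by a fractional static placement with the same $x_i$ and with load at most $\log_2(e/\pi_m)$ on each resource $m$. In particular, $\gamma$ is sufficient whenever $\sum_m2^{-\gamma_m}\le1/e$, and

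$$LP^{\rm mig}\le\log_2(eM)\cdot LP.$$

*Proof:* The load arrays of the fractional static placements with the given $x_i$ form a polytope. Suppose it is disjoint from $\{y:y_{m,t}\le\log_2(e/\pi_m)\ \forall m,t\}$. Then there is a strictly separating vector $p$, which is nonnegative because the latter set is downward closed. The minimum of $\langle p,y\rangle$ over the polytope is $\sum_ix_i\phi_i(p(J_i))$, so this contradicts Lemma 1.

For the second claim, take $\pi_m=e2^{-\gamma_m}$. For the third, take $\pi_m=1/M$ and divide the static solution by $\log_2(eM)$. □

### B. A Rounding Algorithm for Small Demands

Start from an optimal fractional solution of (1). Each request independently draws scheme $l$ with probability $(1-\epsilon)x_{il}$, and otherwise draws nothing. Keep a request $i$ that drew a scheme if, in slot $t_i^-$, the total drawn load is at most one on every resource that this scheme uses.

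*Theorem 2:* Let $0<\epsilon\le1/2$. Suppose each scheme uses at most $d$ resources and all $f^{il}_m\le\delta:=\epsilon^2/(8\ln(d/\epsilon))$. Then

$$OPT^{\rm mig}\le(1-\epsilon)^{-2}\log_2(eM)\cdot OPT.$$

*Proof:* Fix $m$ and $t$. Among the kept requests that use $m$ in slot $t$, consider one that starts last. All the others are active when it starts, so its test shows that their total load, including its own, is at most one. The result is therefore feasible.

Condition on the scheme drawn by request $i$. On a given resource in slot $t_i^-$, the load drawn by the other requests is a sum of independent terms in $[0,\delta]$. Its mean is at most $1-\epsilon$ and its variance at most $\delta(1-\epsilon)$. By Bernstein's inequality, it exceeds $1-\epsilon/2$ with probability at most $e^{-\epsilon^2/(8\delta)}=\epsilon/d$.

Since $\delta\le\epsilon/2$, request $i$ is kept with conditional probability at least $1-\epsilon$. Thus $OPT\ge(1-\epsilon)^2LP$, and Theorem 1 completes the proof. □

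### C. A Deterministic Algorithm for Large Demands

We now serve every request, assuming only that $f^{il}_m\le1$. Independent rounding is unsuitable here, since over a long horizon some slot will be unlucky.

Our algorithm enlarges the lifetimes so that they form two nested families, red and blue, and maintains exponential prices for each family. The enlargement raises prices in slots where a request is absent. We control this waste through the order in which requests are placed.

A request is *pending* until it is placed. A slot is *busy* if it belongs to a pending lifetime. We maintain a growing set of slots called *markers*, whose colors alternate along the time axis. Initially, slot $0$ is red and slot $T+1$ is blue. We keep the following invariant:

$$\text{no pending lifetime contains two markers.}\tag{5}$$

A *segment* is the closed interval between two consecutive markers. For a color $\chi$, a *$\chi$-cell* is a maximal interval of $[T]$ with no marker of color $\chi$. By (5), each pending lifetime lies in a red cell or a blue cell. This cell, chosen red if possible, is the request's current *home*.

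**Algorithm 1** A Covering Procedure $A_{cover}$

1. Scan a segment as follows. Let $y_1$ be its first busy slot. Given $y_h$, select a pending request $i_h$ that is active at $y_h$ and ends last. Let $y_{h+1}$ be the first busy slot of the segment after $t^+_{i_h}$. Stop when the required slot does not exist or $y_4$ is found.
2. If some segment has a slot $y_4$, make its $y_2$ and $y_3$ markers, colored so that colors still alternate. Start again.
3. Otherwise, return the set $\mathcal C$ of requests selected in the current segments.

**Algorithm 2** A Static Placement Algorithm $A_{static}$

1. Set $\eta=1/(24\alpha)$. Set $q_t^\chi=\pi$ for every slot $t$ and color $\chi$. Give every request a credit $u_i=0$.
2. While some request is pending, perform a *round* consisting of steps 3–6.
3. Compute $\mathcal C$ with $A_{cover}$.
4. For each $i\in\mathcal C$, let $W_i$ be its home and $\chi_i$ the color of that home. Call $A_{sub}$ with prices $q_t^{\chi_i}$ for any $t\in W_i$, obtaining a scheme $l_i$ and its cost $cost_i$.
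5. Let $j\in\mathcal C$ minimize $cost_j-u_j$, and set $\omega=\max\{0,cost_j-u_j\}$. Add $\omega$ to $u_i$ for every $i\in\mathcal C$.
6. Place request $j$ with scheme $l_j$. For all $t\in W_j$ and all $m$, multiply $q_{m,t}^{\chi_j}$ by $1+\eta f_m^{jl_j}$.

Step 6 updates a whole cell, and cells are only ever split. Hence $q_t^\chi$ is constant on each $\chi$-cell, and step 4 is well defined.

*1) Feasibility and Running Time:*

*Lemma 2:* $A_{cover}$ terminates and preserves (5). On return, (i) every busy slot lies in the lifetime of a member of $\mathcal C$, and (ii) every cell contains the lifetimes of at most six members of $\mathcal C$.

*Proof:* By the choice of $i_h$, no pending lifetime contains both $y_h$ and $y_{h+1}$. Suppose a segment $[z,z']$ is split, so that $z\le y_1<y_2<y_3<y_4\le z'$. A lifetime containing $z$ and $y_2$ would contain $y_1$. One containing $y_3$ and $z'$ would contain $y_4$. Thus no pending lifetime contains two consecutive markers, which gives (5). Each split marks two new slots, so the procedure terminates.

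On return, each segment has at most three selected requests, and they cover its busy slots. This proves (i). A selected request meets the segment that selected it. Since colors alternate, a cell meets at most two segments. This proves (ii). □

$A_{static}$ has $I$ rounds and makes at most $I^2$ oracle calls. Loads peak in slots where a lifetime starts, so we may discard all other slots and assume $T\le I$. Each price is updated at most $I$ times. The running time is therefore polynomial for rational input.

*2) Approximation Ratio:* Let $\Theta$ be the sum of $\omega$ over all rounds. In the next two statements, prices and credits have their final values.

*Lemma 3:* For every slot $t$ and color $\chi$, $\|q_t^\chi\|_1\le1+6\eta\Theta$.

*Proof:* Let $\mathcal R$ be the set of requests whose home, when they were placed, had color $\chi$ and contained $t$. Placing $j\in\mathcal R$ raises $\|q_t^\chi\|_1$ by exactly $\eta\,cost_j$, and step 5 ensures $cost_j\le u_j$. Hence

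$$\|q_t^\chi\|_1\le1+\eta\sum_{j\in\mathcal R}u_j.$$

Consider any round and any $j\in\mathcal R\cap\mathcal C$. Markers are never removed, so the eventual home of $j$ lies inside the current $\chi$-cell containing $t$. So does $J_j$. By Lemma 2(ii), at most six members of $\mathcal R$ receive credit in this round. Summing over the rounds gives $\sum_{j\in\mathcal R}u_j\le6\Theta$. □

*Lemma 4:* If the request set is servable, then $\Theta\le4\alpha$.

*Proof:* Put $Q_t=q_t^{\rm red}+q_t^{\rm blue}$. Immediately after any strict increase of $u_i$, step 5 guarantees $u_i\le cost_i$. The prices used for that oracle call are at most $Q_t$ for every $t\in J_i$, since $J_i\subseteq W_i$ and prices only rise. Therefore

$$u_i\le\alpha\phi_i(Q_t)\qquad\forall t\in J_i.$$

Let $t$ be a slot in the lifetime of the request placed last. This slot is busy in every round. By Lemma 2(i), every round gives its credit $\omega$ to some request active at $t$. Using (3) and Lemma 3,

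$$\Theta\le\sum_{i:\,t\in J_i}u_i\le\alpha\|Q_t\|_1\le2\alpha(1+6\eta\Theta)=2\alpha+\Theta/2.\qquad\square$$

*Theorem 3:* Suppose the request set is servable and all $f^{il}_m\le1$. Then $A_{static}$ gives each request a single scheme, and the load on resource $m$ never exceeds $50\alpha\ln(2/\pi_m)$.

*Proof:* Lemmas 3 and 4 give $\|q_t^\chi\|_1\le2$. Let $z$ be the load on resource $m$ in slot $t$ from requests placed with color $\chi$. Each of these requests updated $q^\chi_{m,t}$. Since $1+\eta f\ge(1+\eta)^f$ for $f\in[0,1]$, we have $\pi_m(1+\eta)^z\le2$.

Now $1/\ln(1+\eta)\le1+1/\eta\le25\alpha$, so $z\le25\alpha\ln(2/\pi_m)$. Adding the two colors proves the theorem. □

*Corollary 1:* (a) Suppose fixed-interval jobs with restricted assignment can be run on $m$ machines with migration. Then they can be run without migration on $\lfloor50\ln(2m)\rfloor$ copies of each machine. (b) Minimizing the peak load of temporary tasks on $m$ unrelated machines has a deterministic polynomial-time $100\ln(2m)$-approximation.

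*Proof:* In both cases the schemes are listed explicitly, so $\alpha=1$. For (a), use unit vectors as schemes. The intervals assigned to one machine can be colored with as many colors as their largest overlap.

For (b), guess a load $\Lambda$, delete options larger than $\Lambda$, and divide all sizes by $\Lambda$. Theorem 3 applies when $\Lambda$ is at least the optimum. Let $\Lambda_0$ be the largest, over all tasks, of the task's smallest size. The optimum lies in $[\Lambda_0,I\Lambda_0]$. Try $\Lambda=2^h\Lambda_0$ for $0\le h\le\lceil\log_2I\rceil$ and return the best assignment. □

## V. Online Algorithm Design

### A. Online Algorithm Framework

Lemma 1 also lets us compare a static online algorithm with the migrating optimum. The inequality in [1, Lemma 8] fails at zero load, so we do not rely on the competitive ratio stated there. We analyze the rule of [10] instead.

As in [1], assume that $1\le b_i/(C_mf_m^{il})\le U$ whenever $f_m^{il}>0$. Let $U\ge2$ and $T$ be known, and put $\beta=2\ln(1+UMT)>2$. When the load on resource $m$ in slot $t$ is $z_{m,t}$, set

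$$p_{m,t}=\frac{C_m}{MT}\left(e^{\beta z_{m,t}}-1\right).$$

When request $i$ arrives, call $A_{sub}$ with prices $p(J_i)$. Accept the returned scheme exactly when its cost is less than $b_i$.

### B. Theoretical Analysis

*Theorem 4:* Under these assumptions, if all $f_m^{il}\le1/\beta$, the algorithm respects every capacity. Its total value $P$ satisfies

$$LP^{\rm mig}\le\bigl(1+4\alpha\beta\log_2(eM)\bigr)P.$$

*Proof:* A scheme $f$ can overload resource $m$ in slot $t$ only if $z_{m,t}>1-1/\beta>1/2$. Then $p_{m,t}\ge UC_m$. The scheme costs at least $UC_mf_m\ge b_i$ and is rejected.

Since $e^x-1\le2x$ on $[0,1]$, accepting request $i$ raises $\sum_{m,t}p_{m,t}$ by at most

$$2\beta\sum_{t\in J_i}\sum_mf_m\left(p_{m,t}+\frac{C_m}{MT}\right)\le4\beta b_i.$$

The final prices thus sum to at most $4\beta P$. At these prices, every rejected request has $b_i\le\alpha\phi_i(p(J_i))$. By Lemma 1, rejected requests contribute at most $4\alpha\beta\log_2(eM)P$ to any fractional migrating solution. Accepted requests contribute at most $P$. □

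## VI. Worst-Case Performance Evaluation

We evaluate the bounds on explicit instances. Write $H(\rho)=\sum_s\rho_s\log_2(1/\rho_s)$ and $c_0=\log_2(3e/2)<2.03$.

### A. Tightness of the Offline Bounds

The idea is to make resource $s$ scarce in slot $s$. A request with lifetime $[j,k]$ may use any of the resources $j,\dots,k$. If static, it meets the scarce slot of its resource. If migrating, it can start on $k$ and finish on $j$.

*Lemma 5:* Let $\rho_1\ge\dots\ge\rho_n>0$ sum to one. For $1\le j\le k\le n$, there are weights $\nu_{jk}\ge0$ with $\nu_{jj}=\rho_j$, and maps $\sigma_{jk}:[j,k]\to\{j,k\}$, such that:

- (a) for $j<k$, the map $\sigma_{jk}$ changes value once and has no fixed point;
- (b) for all $s,t$, the pairs with $j\le t\le k$ and $\sigma_{jk}(t)=s$ have total weight at most $\rho_s$;
- (c) $G:=\sum_{j\le k}\nu_{jk}\ge H(\rho)-c_0$.

*Proof:* Put $w_{jk}=\rho_j+\dots+\rho_k$. For $j<k$, define

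$$\nu_{jk}=\frac{\rho_j\rho_k}{(w_{jk}+\rho_j)\ln2},\qquad
\sigma_{jk}(t)=\begin{cases}k&\text{if }w_{jt}\le w_{tk},\\ j&\text{otherwise.}\end{cases}$$

The difference $w_{jt}-w_{tk}$ increases with $t$. It is negative at $j$ and positive at $k$, which proves (a).

For (b) with $s=t$, only the pair $(t,t)$ contributes. For $s>t$, the contributing pairs are $(j,s)$ with $j\le t$ and $w_{jt}\le r:=w_{ts}$. Since $\rho_j\ge\rho_t$, we have $w_{js}+\rho_j\ge r+w_{jt}$. Their total weight is at most

$$\frac{\rho_s}{\ln2}\sum_{j\le t:\,w_{jt}\le r}\frac{\rho_j}{r+w_{jt}}\le\frac{\rho_s}{\ln2}\int_0^r\frac{dv}{r+v}=\rho_s.$$

For $s<t$, the pairs are $(s,k)$ with $k\ge t$ and $w_{tk}<r:=w_{st}$. Here $w_{sk}+\rho_s\ge r+w_{tk}$, and the same integral applies.

For (c), note that $w_{jk}+\rho_j\le v+2\rho_j$ whenever $k>j$ and $v\ge w_{j,k-1}$. Hence

$$\sum_{k>j}\frac{\rho_k}{w_{jk}+\rho_j}\ge\int_{\rho_j}^{w_{jn}}\frac{dv}{v+2\rho_j}\ge\ln\frac{w_{jn}}{3\rho_j}.$$

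Also $\sum_j\rho_j\ln w_{jn}\ge\int_0^1\ln v\,dv=-1$. Including the diagonal weights gives $G\ge1+H(\rho)-\log_23-\log_2e$. □

We realize these weights with $K=2$ resource types, CPU and RAM. For a large integer $N\ge S$, give zone $s$ the per-cluster bounds

$$B_{1s}=1+s/N,\qquad B_{2s}=1+(S-s)/N.$$

A container of *class* $(j,k)$ demands $1+j/N$ units of CPU and $1+(S-k)/N$ units of RAM. It is allowed in zone $s$ exactly when $j\le s\le k$.

In the next two theorems every request has value 2. The value assumption of [1] then holds with $U=2$, and demands become arbitrarily small relative to capacities as $N$ grows.

*Theorem 5:* Let $\rho$ be a positive probability vector on $[n]$ and let $\epsilon>0$. There is an instance with $n$ zones, no traffic, and CPU capacities proportional to $\rho$, with the following properties.

- (a) All requests can be served integrally with at most one migration each.
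- (b) Suppose they can all be served statically, even fractionally, after the CPU capacity of each zone $s$ is multiplied by $\gamma_s$ and RAM capacity is made unlimited. Then $\sum_s\rho_s\gamma_s\ge H(\rho)-c_0-\epsilon$.
- (c) $OPT^{\rm mig}\ge(H(\rho)-c_0-\epsilon)\,LP$.

Consequently, every sufficient vector satisfies $\sum_m2^{-\gamma_m}\le3e/2$.

*Proof:* Sort $\rho$ in nonincreasing order. Give zone $s$ capacity $(N+n)\rho_s$ of each type. For $j\le k$, create $\lfloor N\nu_{jk}\rfloor$ requests with lifetime $[j,k]$ and one container of class $(j,k)$. There are at least $NG-n^2$ requests.

In slot $t$, put each active container of class $(j,k)$ in zone $\sigma_{jk}(t)$. By Lemma 5, zone $s$ receives at most $N\rho_s$ containers, each with demands at most $1+n/N$. This proves (a).

In a static placement, everything assigned to zone $s$ is active in slot $s$, and each container takes at least one unit of CPU. Thus at most $(N+n)\sum_s\rho_s\gamma_s$ requests are served, even fractionally. Taking $N$ large proves (b), and setting $\gamma_s=1$ proves (c).

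Finally, let $\gamma\in\mathbb R_+^M$ be sufficient. Put $Z=\sum_m2^{-\gamma_m}$ and $\rho_m=2^{-\gamma_m}/Z$. Apply (b) with $n=M$, retaining only the CPU coordinates of the schemes. Since $H(\rho)=\sum_m\rho_m\gamma_m+\log_2Z$ and $\epsilon$ is arbitrary, $\log_2Z\le c_0$. □

For uniform $\rho$, Theorems 1 and 5 give a loss of $\log_2S\pm O(1)$ without traffic. If all ordered pairs of zones are linked, then $M=S^2+S$, and Theorem 1 allows about twice as much. Two containers per cluster attain this.

*Theorem 6:* For every even $S$, there is an instance with $S$ fully linked zones, $K=2$, and two containers per cluster, in which $OPT^{\rm mig}\ge(2\log_2S-8)\,LP$.

*Proof:* Let $n=S/2$ and apply Lemma 5 to the uniform vector. Index the slots by pairs $(r,c)\in[n]^2$ in lexicographic order, and call $r$ the row. Associate slot $(r,c)$ with the link from zone $r$ to zone $n+c$. Every link has capacity $N/n^2$, and zone capacities are ample. Each cluster sends one unit of traffic from its first container to its second. There are two kinds of request.

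- *Long requests.* For $j<k$, create $n\lfloor N\nu_{jk}/n\rfloor$ requests with container classes $(j,k)$ and $(n+1,2n)$. They are active throughout rows $j,\dots,k$.
- *Short requests.* For each row $r$ and $j\le k$, create $\lfloor N\nu_{jk}/n\rfloor$ requests with classes $(r,r)$ and $(n+j,n+k)$. They are active from $(r,j)$ to $(r,k)$.

In slot $(r,c)$, spread the active long requests of each pair $(j,k)$ evenly over the $n$ links of row $\sigma_{jk}(r)$. By Lemma 5(a), they avoid row $r$. Put each active short request on the link associated with $(r,\sigma_{jk}(c))$. By Lemma 5(b), no link carries more than $N/n^2$. Migration therefore serves all $N(2G-1)-O(n^3)$ requests.

A static request is active in the slot associated with its link, so at most $N$ requests can be served statically, even fractionally. Finally, $2G-1\ge2\log_2S-3-2c_0>2\log_2S-8$. Take $N$ large. □

### B. Tightness of the Online Bound

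For constant $\alpha$ and $MT\le U^{O(1)}$, Theorem 4 gives the ratio $O(\log M\log U)$. The product is unavoidable.

*Theorem 7:* Let $U\ge2$ and $h=\lfloor\log_2U\rfloor$. With $n$ zones, $M=2n$ resources and $T=n+h$ slots, every static online algorithm has competitive ratio at least $\frac h2(\log_2n-c_0)$ against $OPT^{\rm mig}$. This holds for randomized algorithms and arbitrarily small demands.

*Proof:* Use the instance of Theorem 5 with uniform $\rho$, and delay all lifetimes by $h$ slots. In slot $k\in[h]$, present a copy of all its requests with value $2^k$ each. The input may end after any copy.

Let $a_k$ be the expected number of requests accepted from copy $k$. As before, $\sum_ka_k\le N+n$. A competitive ratio $R$ requires

$$\sum_{j\le k}2^{j-k}a_j\ge\frac{NG-n^2}{R}\qquad\forall k\in[h].$$

Summing over $k$ gives $2(N+n)\ge h(NG-n^2)/R$. Let $N\to\infty$. □

### C. Lifetimes With a Pause

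The logarithmic bounds depend on lifetimes being intervals.

*Theorem 8:* Suppose schemes are general and lifetimes may be arbitrary sets of slots. The smallest $\gamma$ for which $(\gamma,\dots,\gamma)$ is sufficient is $(M+1)/2$. The same is true if each lifetime has at most two slots.

*Proof:* Take $T=M$. For each $j\le k$, create a request with lifetime $\{j,k\}$ that needs all of resource $j$ or all of resource $k$. In slot $t$, the request with lifetime $\{t,s\}$ can use resource $s$, so the set is servable. Statically, everything placed on resource $s$ is active in slot $s$. There are $M(M+1)/2$ requests, so some load is at least $(M+1)/2$.

Conversely, give each request the point $g$ of least Euclidean norm in the convex hull of its schemes. Every $y$ in that hull satisfies $\langle g,y-g\rangle\ge0$, that is, $\|g-y/2\|_2\le\|y\|_2/2$. Hence $g_m\le(y_m+\|y\|_1)/2$. Let $y$ be the request's load vector in slot $t$ of the migrating solution. Summing over the active requests bounds the static load by $(1+M)/2$. □

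## VII. Conclusion

For clusters with uninterrupted lifetimes, the worst-case value of migration is logarithmic in the number of resources, however long the cloud operates. In the fractional problem, the capacity needed to replace migration obeys Kraft's inequality up to a constant. In the integral problem, a one-shot oracle and two adaptive partitions of time achieve the same logarithmic order, multiplied by the oracle's ratio. We have not optimized the constant in Theorem 3, and the best leading constant for large indivisible demands remains open.
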